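\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\text{--}}

\begin{document}

\title{A Complete Classification of Convex Codes on Five Neurons,\\ with Extensions to 3-Sparse Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural code records which groups of neurons fire together, and it is convex if it is the intersection pattern of a family of convex sets. The open convex codes on five neurons are known, but the closed convex ones have been determined only in part. We decide, for every code on five neurons, whether it is open convex, closed convex, both, or neither. When it is both, a single family of open sets realizes it and still does so after taking closures. We then consider 3-sparse codes with no local obstructions on any number of neurons. If such a code omits exactly one intersection of maximal codewords, it is closed convex, and one forbidden pattern decides its open convexity. If it omits two, deciding either kind of convexity is $\exists\R$-hard. Finally, we show that closed convexity is not monotone for 3-sparse codes.
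\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell is a neuron that fires when an animal is in a particular region of its environment \cite{okeefe}. These regions are roughly convex. The sets of place cells that fire together form a \emph{neural code}, and one would like to recognize, from the code alone, whether convex regions could have produced it. The answer depends on whether the regions are taken to be open or closed \cite{cruz}.

On at most four neurons, both kinds of convexity are equivalent to the absence of local obstructions \cite{curto,cruz}. Goldrup and Phillipson \cite{gp} proved the same for open convexity on five neurons, apart from one simplicial complex $\Delta(C4)$, which carries the non-convex code of \cite{lsw}. They also found three codes that are open convex but not closed convex. Ruys de Perez, Matusevich and Shiu \cite{wheels} completed the open classification. The closed case is harder, because adding a non-maximal codeword can destroy closed convexity \cite{gjms}. Liu \cite{liu} recently showed that this already happens on $\Delta(C4)$. He asked which of the 4096 codes on that complex with no local obstructions are closed convex, and whether the phenomenon occurs for codes whose codewords have at most three neurons, that is, for \emph{3-sparse} codes.

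In this paper we classify all codes on five neurons, for open and closed sets alike, and we answer both of Liu's questions. We also show that, outside two explicit families, a code on five neurons with no local obstructions has an open realization that is unaffected by taking closures. This strengthens the main theorem of \cite{gp}. For 3-sparse codes we go beyond five neurons: we classify those that omit exactly one intersection of maximal codewords, and show that the problem is $\exists\R$-hard once two are omitted. No computer search is used.

Section \ref{sec:background} contains definitions, earlier results and three lemmas. The classification is in Section \ref{sec:catalog}, and its statements about closed convexity are proved in Section \ref{sec:closed}. Section \ref{sec:sparse} treats 3-sparse codes on any number of neurons, and Section \ref{sec:conclusion} lists open questions. The realizations are constructed in the appendices.

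\section{Background and previous results}\label{sec:background}

A \emph{code} on $n$ neurons is a family $C$ of subsets of $[n]$, called \emph{codewords}, with $\emptyset\in C$. We write $123$ for $\{1,2,3\}$. Given $U_1,\dots,U_n\subseteq\R^d$, put $U_\sigma=\bigcap_{i\in\sigma}U_i$. The codeword \emph{at} a point $p$ is $\{i:p\in U_i\}$, and the sets \emph{realize} the code consisting of these codewords and $\emptyset$. A code is \emph{open convex} (\emph{closed convex}) if it is realized by open (closed) convex sets. After intersecting with a large ball, the sets may be assumed bounded.

We call $C$ \emph{nondegenerate} if there are open convex sets such that both they and their closures realize $C$. By \cite[Theorem 3.1]{chan}, this agrees with the notion introduced in \cite{cruz}. Following \cite{gp}, a code is \emph{unstable} if it is open convex but not closed convex.

The simplicial complex $\Delta(C)$ consists of all subsets of codewords. Its maximal faces are the \emph{facets} of $C$. The \emph{link} of a face $\sigma$ is
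\[
\Lk(\sigma)=\{\tau:\ \tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta(C)\}.
\]
The code is \emph{locally good}, or has no local obstructions, if every face of $\Delta(C)$ outside $C$ has a contractible link. We call a nonempty intersection of facets that is not in $C$ a \emph{gap}. Thus the max intersection-complete codes are the codes without gaps. We use the following known facts.

\begin{prop}\label{prop:known}
\leavevmode
\begin{enumerate}
\item Open convex codes and closed convex codes are locally good. A code is locally good if and only if each gap has a contractible link \cite{curto,cruz}.
\item A code without gaps is nondegenerate \cite[Proposition 4.3 and Lemma 3.1]{cruz}.
\item Every locally good 3-sparse code on five neurons is open convex \cite[Theorem 3.2]{gp}.
\end{enumerate}
\end{prop}

In a locally good 3-sparse code, an edge lying in two facets has a disconnected link, so it is a codeword. Hence every gap is a single neuron whose link is a tree.

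Our first lemma is a case of order-forcing \cite{jly,wheels}.

\begin{lem}\label{lem:order}
Let $C$ be realized by convex sets, all open or all closed. Suppose that $v$ is a neuron with $\{v\}\notin C$ and that $\Lk(v)$ is a tree. Then every segment from $U_{va}$ to $U_{vc}$ meets $U_{vww'}$, for each edge $ww'$ on the path from $a$ to $c$ in $\Lk(v)$.
\end{lem}
\begin{proof}
Deleting $ww'$ splits the tree into two parts. The two corresponding unions of sets cover the segment and both meet it. By connectedness they share a point of the segment, and $ww'$ is the only edge joining the parts.
\end{proof}

For open sets, the next lemma is a form of \cite[Lemma 3.2]{lsw}; see also \cite[Lemma 4.2]{liu}. We need a version that gives information about closed sets too.

\begin{lem}\label{lem:pinch}
Let $P,Q,R\subseteq\R^d$ be convex, all open or all closed, with $K=P\cap Q=Q\cap R\ne\emptyset$. Suppose that $x\in P$, $z\in R$, and that $y\in Q\setminus\cl K$ lies strictly between $x$ and $z$. Then $z-x$ is not parallel to $\aff K$. In particular, the sets cannot be open.
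\end{lem}
\begin{proof}
The line $L$ through $x$ and $z$ misses $K$. Otherwise $y$ would lie between a point of $K$ and one of $x,z$, and so $y\in K$.

Suppose that $z-x$ is parallel to $\aff K$. Then $K$ contains a segment parallel to $L$. In the plane they span, regard $L$ as horizontal with the segment above it. Take two rays $\rho,\rho'$ from $y$ through this segment, with $\rho$ on the side of $x$. Let $m,m'$ be the lowest points of $\cl K$ on $\rho,\rho'$. Both lie above $L$, and by symmetry we may assume that $m'$ is no higher than $m$. The open segment $(x,m')\subseteq P$ then crosses the open segment $(y,m)\subseteq Q$. The crossing is a point of $K$ on $\rho$ below $m$, a contradiction.
\end{proof}

The last lemma adds codewords. Its first two parts use the method of \cite[Lemma 3.1]{cruz}, and the third is the usual join of convex sets.

\begin{lem}\label{lem:add}
\leavevmode
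\begin{enumerate}
\item Suppose that some codewords of a closed convex realization occur on nonempty open sets. Adding any subsets of these codewords gives a closed convex code.
\item Suppose that a family of open convex sets produces every facet of $C$, and that both it and the family of its closures produce only codewords of $C$. Then $C$ is nondegenerate.
\item If $C$ and $D$ are closed convex, so is $C\cup D\cup\{\sigma\cap\tau:\sigma\in C,\ \tau\in D\}$. In particular, $C\cup\{\tau\}$ is closed convex if $\sigma\cap\tau\in C\cup\{\tau\}$ for all $\sigma\in C$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1) and (2), replace $U_i$ by $(U_i\times\R)\cap B$, where $B$ is a large closed or open ball in $\R^{d+1}$. To add $\tau\subseteq\sigma$, choose a small cap of $B$ lying over an open set on which the codeword is $\sigma$, and cut it off from the sets with index outside $\tau$. The caps can be taken disjoint from each other and from $\R^d\times\{0\}$, so no codeword is lost. In (2), do this for every $\tau\in C$, with $\sigma$ a facet containing $\tau$. Over $U_\sigma$, both the open sets and their closures have codeword $\sigma$, so both resulting codes equal $C$.

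For (3), place compact realizations $\{U_i\}$ and $\{V_i\}$ in skew affine subspaces and use the sets $\conv(U_i\cup V_i)$. A point strictly between points $p$ and $q$ of the two subspaces determines $p$ and $q$, and its codeword is the intersection of theirs.
\end{proof}

\section{Classification of convex codes on five neurons}\label{sec:catalog}

We label the exceptional complex $\Delta(C4)$ so that its facets are $1234$, $125$, $235$, $345$. It has the symmetry $1\leftrightarrow4$, $2\leftrightarrow3$, which we call \emph{reflection}. Its smallest locally good code is
\[
M=\{\mathbf{1234},\mathbf{125},\mathbf{235},\mathbf{345},12,23,34,25,35,2,3,\emptyset\}.
\]
Call a code on this complex \emph{blocked} if it or its reflection satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $13\in C$, both $1$ and $134$ are absent, and at least one of $14,15,124$ is in $C$;
\item[(b)] $14\in C$, all of $1,124,134$ are absent, and $15\in C$ or $4\notin C$.
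\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|p{4.6cm}|p{5.2cm}|c|c|}
\hline
Family & Facets & Conditions & Open convex & Closed convex\\
\hline\hline
1 & $123,125,145,234$, possibly with one of $35$, $345$ & $1,2\notin C$ & yes & no\\ \hline
2 & $1234,125,235,345$ & $5,123,234\notin C$; not blocked & no & yes\\ \hline
2 & $1234,125,235,345$ & $5,123,234\notin C$; blocked & no & no\\ \hline
\end{tabular}
\caption{The locally good codes on five neurons that are not nondegenerate}\label{table:class}
\end{table}

\begin{thm}\label{thm:main}
Let $C$ be a locally good code on five neurons. If some relabeling of $C$ appears in Table \ref{table:class}, then its open and closed convexity are as listed there. Otherwise $C$ is nondegenerate, and so it is both open convex and closed convex.
\end{thm}

By Proposition \ref{prop:known}(1), this settles every code on five neurons. The statements about open convexity are due to \cite{gp,lsw,wheels}. It was also known that the three minimal codes of Family 1 are not closed convex \cite{gp}, that $M$ is closed convex \cite{cruz}, and that $M\cup\{14\}$ is not \cite{liu}.

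\begin{lem}\label{lem:gap}
Every gap of a locally good code on five neurons is a single neuron whose link is a path on the other four.
\end{lem}
\begin{proof}
The link $L$ of a gap is contractible and has at most four vertices. It is not a cone, since the gap is the intersection of the facets containing it. Suppose that $L$ contains a triangle. Then it has a fourth vertex, whose link $L'$ in $L$ lies in the boundary of the triangle, and $L$ is homotopy equivalent to the suspension of $L'$. So $L'$ is a tree on at most three vertices, hence a star, and $L$ is a cone over the center of that star. This is a contradiction. Thus $L$ is a tree that is not a star, which is a path on four vertices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:known}(2) we may assume that $C$ has a gap. By Lemma \ref{lem:gap}, either the other four neurons form a facet and the complex is $\Delta(C4)$, or $C$ is 3-sparse.

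Suppose first that the complex is $\Delta(C4)$. By Lemma \ref{lem:gap} the only possible gap is $5$, so $M\subseteq C$ and $5\notin C$. If $C$ contains $123$ or $234$, it is nondegenerate by Appendix \ref{app:c4}. Otherwise $C$ is in Family 2, and in any realization
\begin{equation}\label{eq:K}
U_{12}\cap U_{23}=U_{23}\cap U_{34}=U_{1234}.
\end{equation}
In an open convex realization, a segment from $U_{125}$ to $U_{345}$ would meet $U_{235}$ by Lemma \ref{lem:order}, and $U_5$ would miss $\cl U_{1234}$. This contradicts Lemma \ref{lem:pinch}. Closed convexity in Family 2 is settled in Theorem \ref{thm:c4}.

Now let $C$ be 3-sparse. If it has only one gap, it is nondegenerate by Theorem \ref{thm:one} below, since the pattern excluded there needs a link with at least five vertices. So let $u,v$ be two gaps, and call the other neurons $a,b,c$. The neighbors of $v$ in $\Lk(u)$ are the neighbors of $u$ in $\Lk(v)$. Up to relabeling, this leaves four types of pair:
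\[
\begin{array}{c|cccc}
 & \text{I} & \text{II} & \text{III} & \text{IV}\\ \hline
\Lk(u) & a\e v\e b\e c & a\e v\e b\e c & v\e a\e b\e c & v\e a\e b\e c\\
\Lk(v) & c\e a\e u\e b & a\e u\e b\e c & u\e a\e b\e c & u\e a\e c\e b
\end{array}
\]
All faces not given by these links are subsets of $abc$. Setting $(u,v,a,b,c)=(2,1,5,3,4)$ shows that having a pair of type I is the same as belonging to Family 1. Such codes are open convex by Proposition \ref{prop:known}(3), and not closed convex by Proposition \ref{prop:unstable}.

Assume that no pair has type I. Then $u$ and $v$ are the only gaps. Indeed, in types II and III, the link of each of $a,b,c$ contains a cycle, is a star, or is disconnected. In type IV, each of $ua,ub,vc$ lies in two triangles. A third gap would therefore belong to a pair of type I or II, and we have just seen that type II allows no third gap. The codes of types II, III and IV with exactly two gaps are nondegenerate by Appendix \ref{app:two}.
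\end{proof}

\begin{cor}\label{cor:nondeg}
A code on five neurons that is both open convex and closed convex is nondegenerate.
\end{cor}

This implication fails for larger numbers of neurons \cite{jeffs}.

\section{Closed convex codes and unstable codes}\label{sec:closed}

\subsection{Unstable codes}

The minimum-distance argument of \cite{cruz,gp} applies to all of Family 1.

\begin{prop}\label{prop:unstable}
No code in Family 1 is closed convex.
\end{prop}
\begin{proof}
The links of $1$ and $2$ are $4\e5\e2\e3$ and $5\e1\e3\e4$. In a closed convex realization, take $x\in U_{145}$ and $z\in U_{234}$. The segment $I=[x,z]$ lies in $U_4$, so it misses $U_{123}$. Let $p\in U_{123}$ be closest to $I$. By Lemma \ref{lem:order}, $[x,p]$ contains a point $q\in U_{125}$. Since $q\neq p$, it is closer to $I$ than $p$ is. By the same lemma, $[q,z]$ meets $U_{123}$, in a point at least as close to $I$ as $q$. This contradicts the choice of $p$.
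\end{proof}

Goldrup and Phillipson asked which codewords must be added to their unstable codes $C6$, $C10$, $C15$ to make them closed convex. Theorem \ref{thm:main} gives the answer when the complex is kept fixed. In their labeling, it is necessary and sufficient to add $1$ or $2$ to $C6$, to add $3$ or $4$ to $C10$, and to add to $C15$ at least one singleton from each of the pairs $12,23,34,45,15$.

\subsection{Closed convex codes on $\Delta(C4)$}

A code in Family 2 is the union of $M$ with a subset of
\[
\{1,\ 4,\ 13,\ 24,\ 14,\ 15,\ 45,\ 124,\ 134\}.
\]
The main idea is to examine a realization modulo the affine hull of $U_{1234}$.

\begin{thm}\label{thm:c4}
A code in Family 2 is closed convex if and only if it is not blocked.
\end{thm}
\begin{proof}
Closed realizations of the codes that are not blocked are given in Appendix \ref{app:closed}. Conversely, suppose that $C$ satisfies (a) or (b) and has a closed convex realization.

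Put $K=U_{1234}$, and translate so that $0$ is in the relative interior of $K$. Let $W$ be the span of $K$, and write $\bar q$ for the class of $q$ in $\R^d/W$. For nonempty $\sigma\subseteq1234$, define the convex cone
\[
T_\sigma=\{\lambda\bar q:\ \lambda\ge0,\ q\in U_\sigma\}.
\]
We claim that $T_\sigma\cap T_\tau=T_{\sigma\cup\tau}$. Let $q\in U_\sigma$ and $q'\in U_\tau$ satisfy $q=\lambda q'+w$, with $\lambda>0$ and $w\in W$. For small $\epsilon>0$ the point $\epsilon q$ lies in $U_\sigma$. It is also a convex combination of $q'$ and $\epsilon w/(1-\epsilon\lambda)\in K$, so it lies in $U_\tau$. This proves the claim. Since $123,234,134\notin C$, we have
\[
T_{123}=T_{234}=T_{134}=T_{1234}=\{0\}.
\]

Let $\pi=13$ in case (a) and $\pi=14$ in case (b), and let $p$ be a point with codeword $\pi$. Among the other codewords containing $1$, only $1234$ is comparable with $\pi$ under inclusion. Along a segment, consecutive codewords are comparable, because the sets are closed. So if $q\in U_1$ has a codeword other than $\pi$ and $1234$, the open segment $(p,q)$ meets $K$. Therefore
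\begin{equation}\label{eq:opp}
\bar q=-\lambda\bar p\quad\text{for some }\lambda>0 .
\end{equation}

Take any $x\in U_{125}$ and $z\in U_{345}$. By Lemma \ref{lem:order}, some $y\in U_{235}$ lies strictly between them. We show that $\bar x$ and $\bar z$ are linearly independent. If $\bar x=0$, then $\bar y$ is a positive multiple of $\bar z$, so $\bar z\in T_{234}=\{0\}$. Then $z-x\in W$, which contradicts \eqref{eq:K} and Lemma \ref{lem:pinch}. Thus $\bar x\ne0$, and likewise $\bar z\neq0$. If $\bar z$ were a positive multiple of $\bar x$, it would lie in $T_{1234}$. If it were a negative multiple, then by \eqref{eq:opp} it would lie in $T_\pi\cap T_{34}=T_{134}$. Both are impossible. So $\bar x,\bar z$ are independent, and in particular $\bar y\ne0$.

Three cases remain.
\begin{itemize}
\item Suppose $15\in C$, and let $q$ have this codeword. By Lemma \ref{lem:order} we may choose $x$ strictly between $q$ and $z$. By \eqref{eq:opp}, $\bar q$ and $\bar x$ are multiples of $\bar p$, and hence so is $\bar z$. This contradicts independence.
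\item Suppose (a) holds and $q$ has codeword $14$ or $124$. By \eqref{eq:opp}, $\bar x$ is a positive multiple of $\bar q\in T_4$. As $\bar z\in T_4$ too, we get $\bar y\in T_4\cap T_{23}=\{0\}$, a contradiction.
\item Suppose (b) holds and $4\notin C$. The argument for \eqref{eq:opp} then also applies in $U_4$. So $\bar x$ and $\bar z$ are both multiples of $\bar p$, which contradicts independence.\qedhere
\end{itemize}
\end{proof}

This solves \cite[Open Problem 6.1]{liu}.

\begin{cor}
Of the $4096$ locally good codes with complex $\Delta(C4)$, exactly $3977$ are closed convex. Among these, $3584$ are nondegenerate and $393$ are not open convex.
\end{cor}
\begin{proof}
Family 2 has $2^9=512$ members. No blocked member contains both $124$ and $134$, and $2\cdot32$ contain exactly one of them. Of those containing neither, $15$ omit the codeword $14$ and $40$ contain it. Hence $119$ are blocked.
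\end{proof}

\subsection{Discussion on monotonicity}

A closed convex 3-sparse code on five neurons is nondegenerate by Theorem \ref{thm:main}. By Lemma \ref{lem:add}(2), it stays closed convex when faces of its complex are added. With more neurons this fails, which answers \cite[Open Problem 6.2]{liu}.

\begin{thm}\label{thm:mono}
There are a closed convex 3-sparse code on ten neurons and a face of its complex whose addition gives a code that is not closed convex.
\end{thm}
\begin{proof}
We use neurons $u,v,w,a,b,c,p,q,r,s$ and two families of sets, in which unlisted sets are empty. In $\R^2$, take
\begin{gather*}
U_u=[0,4]\times\{0\},\quad U_p=[2,3]\times\{0\},\quad U_s=\{(4,0)\},\quad U_v=\{0\}\times[0,3],\quad U_q=\{0\}\times[2,3],\\
U_r=\conv\{(0,0),(1,0),(0,1)\},\qquad U_a=\conv\{(1,0),(2,0),(0,3)\},\\
U_b=\conv\{(3,0),(4,0),(0,1),(0,2)\},\qquad U_c=U_a\cap U_b.
\end{gather*}
In $\R$, take
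\[
U_w=[0,4],\quad U_s=\{0\},\quad U_b=[0,1],\quad U_p=[1,2],\quad U_a=[2,3],\quad U_q=[3,4],\quad U_c=\{4\}.
\]
Let $C$ be the closed convex code obtained from these two by Lemma \ref{lem:add}(3). Its facets are $abc$ and the triangles given by
\[
\Lk(u)=v\e r\e a\e p\e b\e s,\qquad \Lk(v)=u\e r\e b\e q\e a,\qquad \Lk(w)=s\e b\e p\e a\e q\e c .
\]
It contains $ua$ and $ub$, and it omits $u,v,w,s,ab,ac$. We show that $D=C\cup\{us,ws\}$ is not closed convex. Adding $us$ and $ws$ one at a time then proves the theorem.

Suppose that $\{U_i\}$ is a closed convex realization of $D$, and put $K=U_{abc}=U_{ab}=U_{ac}$. If $\{i\}\notin D$, then near a point with codeword $ij$ the set $U_i$ is contained in $U_j$. Hence $\aff U_w\subseteq\aff U_s\subseteq\aff U_u$.

Choose $o\in U_{uv}$, and choose a point $x_b$ with codeword $ub$ in the relative interior of $U_u$. By Lemma \ref{lem:order}, $[o,x_b]$ meets the disjoint closed sets $U_{ura}$ and $U_{uap}$. Between them it has a point $x_a$ with codeword $ua$, which is also in the relative interior of $U_u$. Choose $z_a\in U_{va}$, and then $z_b\in U_{vb}\cap[o,z_a]$. The segments $[x_a,z_a]$ and $[x_b,z_b]$ meet in a point $k\in K$, and $k\ne z_a,z_b$ since $K$ misses $U_v$.

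A small shift of $x_a$ or $x_b$ parallel to $\aff U_u$ keeps it in $U_a$ or $U_b$, respectively. So a small shift of $k$ in such a direction stays in $K$. Thus every segment in $U_w$ is parallel to $\aff K$. But a segment from $U_{wb}$ to $U_{wc}$ meets $U_{wa}$, and $U_w$ misses $K$. This contradicts Lemma \ref{lem:pinch}, applied to $U_b,U_a,U_c$.
\end{proof}

\section{3-sparse codes on any number of neurons}\label{sec:sparse}

\subsection{Codes with one gap}

Let $C$ be a locally good 3-sparse code whose only gap is $v$. Call a facet $abc$ \emph{pinched} if $a,b,c$ are vertices of the tree $\Lk(v)$, the path from $a$ to $c$ passes through $b$, and $ab,bc\notin C$. Then $b$ is adjacent in the tree to neither $a$ nor $c$, since an edge lying in two facets is a codeword. When $ac\notin C$ as well, this is a wire wheel in the sense of \cite{wheels}, which is a known obstruction to open convexity. The main content of the next theorem is that there are no further obstructions.

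\begin{thm}\label{thm:one}
Let $C$ be a locally good 3-sparse code with exactly one gap. Then $C$ is closed convex. Moreover, the following are equivalent:
\begin{enumerate}
\item $C$ is nondegenerate;
\item $C$ is open convex;
\item $C$ has no pinched facet.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (1) implies (2), and Appendix \ref{app:tree} shows that (3) implies (1). Suppose that $abc$ is pinched and that $C$ has an open convex realization. Then $U_{ab}=U_{bc}=U_{abc}$, and $U_v$ misses the closure of this set. A segment from $U_{va}$ to $U_{vc}$ meets $U_{vb}$, which contradicts Lemma \ref{lem:pinch}. So (2) implies (3).

For closed convexity, let $abc$ be pinched. Each of $a,b,c$ is the intersection of $abc$ with a facet containing $v$, so each is a codeword. Delete all pinched facets from $C$. Any new facet is an edge $ac$ of a deleted one, and all its subsets are codewords. So the new code still has $v$ as its only gap, with the same link, and it has no pinched facet. It is therefore closed convex. A pinched facet meets any other codeword in $\emptyset$, in one of its vertices, or in an edge belonging to $C$. Hence Lemma \ref{lem:add}(3) restores the deleted facets one at a time.
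\end{proof}

\subsection{Codes with two gaps}

Condition (3) can be tested in polynomial time. We now show that no such test exists for two gaps, unless $\mathrm P=\exists\R$. Here $\exists\R\supseteq\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals. For codes with no restriction on sparsity or gaps, $\exists\R$-hardness is due to Kunin, Lienkaemper and Rosen \cite{klr}.

We reduce from simple stretchability, which is $\exists\R$-complete \cite{mnev,shor,matousek}, in the following form. A sign is given for each triple $\tau=(i,j,k)$ with $1\le i<j<k\le m$. One asks for lines $\ell_1,\dots,\ell_m$ of increasing slopes such that, for each $\tau$, the point $\ell_i\cap\ell_k$ is strictly above $\ell_j$ if the sign is $+$, and strictly below it if the sign is $-$. The use of auxiliary segments to test such signs comes from work on segment intersection graphs \cite{matousek,cardinal}.

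\begin{thm}\label{thm:hard}
For locally good 3-sparse codes with exactly two gaps, deciding open convexity, closed convexity, or nondegeneracy is $\exists\R$-hard.
\end{thm}
\begin{proof}
Introduce neurons $1,\dots,m$ and a neuron $\tau'$ for each triple, all called \emph{chords}. Introduce also a \emph{probe} $\tau''$ for each triple. Begin a \emph{left list} as $1,\dots,m$ and a \emph{right list} as $m,\dots,1$, both read from top to bottom. In both lists, insert $\tau'$ just below $i$ if $\tau=(i,j,k)$ has sign $+$, and just above $i$ otherwise. Chords inserted next to the same $i$ are given the same order in both lists. Put $\tau''$ at the top of the left list if the sign is $+$, and at the bottom otherwise.

Write the lists as $w_1,w_2,\dots$ and $w'_1,w'_2,\dots$. With new neurons $u,v,r,s_h,s'_h$, let $\Delta$ be the complex generated by:
\begin{itemize}
\item the triangles giving $\Lk(u)=v\e r\e s_1\e w_1\e s_2\e w_2\e\cdots$ and $\Lk(v)=u\e r\e s'_1\e w'_1\e s'_2\e w'_2\e\cdots$;
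\item the triangles $\{\tau',k,\tau''\}$;
\item all pairs of chords or probes, except the pairs $\{\tau'',j\}$.
\end{itemize}
Let $C$ be $\Delta$ with the faces $\{u\}$, $\{v\}$ and $\{\tau',k\}$ removed. Each $\{\tau',k\}$ lies in only one facet. So $C$ is a locally good 3-sparse code of polynomial size, with gaps $u$ and $v$.

Suppose that $C$ has an open or closed convex realization, and take $o\in U_{uv}$. Repeated use of Lemma \ref{lem:order} gives a segment from $o$ in $U_u$ carrying distinct points of $U_{w_1},U_{w_2},\dots$, in this order and different from $o$. There is a similar segment in $U_v$. The two segments are not collinear, since otherwise $U_{uv}$ would meet the set of a chord or probe. Map the triangle they span, without $o$, projectively onto the half-strip $[0,1]\times[0,\infty)$. The marked points then lie on its left and right sides, in the order of the two lists. Joining the two points of each chord $h$ gives the graph of an affine function $\ell_h$ on $[0,1]$, contained in the image of $U_h$. The slopes of $\ell_1,\dots,\ell_m$ increase.

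Let $\tau=(i,j,k)$ have sign $+$. The graphs of $\ell_{\tau'}$ and $\ell_k$ cross at a point $p_\tau$, which belongs to the probe's set because $\{\tau',k\}\notin C$. That set misses $\ell_j$ and has a point above it, so $p_\tau$ is above $\ell_j$. Since $\ell_i>\ell_{\tau'}$, the function $\min(\ell_i-\ell_j,\ell_k-\ell_j)$ is positive somewhere. It is largest where $\ell_i=\ell_k$, so this crossing is above $\ell_j$. The sign $-$ is symmetric.

Conversely, suppose that suitable lines exist. Place them so that they cross the half-strip and all their crossings are in its interior. Let the chords $\tau'$ be small generic vertical translates of the $\ell_i$, in the prescribed order. Draw $\tau''$ as a segment from $p_\tau=\ell_{\tau'}\cap\ell_k$ to a generic point of the left side in the prescribed position. It misses $\ell_j$. The $p_\tau$ are the only points on three segments, and they lie on no others.

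Map the drawing to a triangle $X$ with apex $o$. Let $A_u,A_v$ be the parts of the two sides from $o$ to the last marked point. We define the other $A_i$ as closed neighborhoods in $X$, each so small that no new intersection appears. First thicken $o$ to obtain $A_r$, and thicken the probes. Next thicken the chords, so slightly that $A_{\tau'}\cap A_k$ lies in the interior of $A_{\tau''}$. Finally, thicken the closures of the uncovered stretches of $A_u$ and $A_v$ to obtain $A_{s_h}$ and $A_{s'_h}$.

Only faces of $\Delta$ have nonempty intersections, every triangle of $\Delta$ does, and the interiors of the other sets cover $A_u\cup A_v$. So the family is robust for $C$ in the sense of Appendix \ref{app:lift}. The facets not yet realized are edges all of whose subsets are in $C$. Lemma \ref{lem:lift}, with every $\mathcal S_F$ empty, shows that $C$ is nondegenerate.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

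A locally good code on five neurons is nondegenerate unless it appears in Table \ref{table:class}. For locally good 3-sparse codes on any number of neurons, one gap admits a simple classification and two gaps make the problem $\exists\R$-hard. Several questions remain. What are the minimal embedding dimensions of the closed convex codes on five neurons? Our constructions make no attempt to minimize dimension. What is the least number of neurons for which Theorem \ref{thm:mono} holds? It lies between six and ten. Which 3-sparse codes on six neurons with several gaps are convex?

\begin{thebibliography}{99}\small
\bibitem{cardinal} J. Cardinal, S. Felsner, T. Miltzow, C. Tompkins, B. Vogtenhuber, Intersection graphs of rays and grounded segments, \emph{J. Graph Algorithms Appl.} 22 (2018).
\bibitem{chan} P. Chan, K. Johnston, J. Lent, A. Ruys de Perez, A. Shiu, Nondegenerate neural codes and obstructions to closed-convexity, \emph{SIAM J. Discrete Math.} 37 (2023), 114--145.
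\bibitem{cruz} J. Cruz, C. Giusti, V. Itskov, B. Kronholm, On open and closed convex codes, \emph{Discrete Comput. Geom.} 61 (2019), 247--270.
\bibitem{curto} C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu, N. Youngs, What makes a neural code convex?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 222--238.
\bibitem{gjms} B. Gambacini, R. A. Jeffs, S. Macdonald, A. Shiu, Non-monotonicity of closed convexity in neural codes, \emph{Vietnam J. Math.} 50 (2022), 359--373.
\bibitem{gp} S. A. Goldrup, K. Phillipson, Classification of open and closed convex codes on five neurons, \emph{Adv. Appl. Math.} 112 (2020), 101948.
\bibitem{jeffs} R. A. Jeffs, Open, closed, and non-degenerate embedding dimensions of neural codes, \emph{Discrete Comput. Geom.} 71 (2024), 764--786.
\bibitem{jly} R. A. Jeffs, C. Lienkaemper, N. Youngs, Order-forcing in neural codes, arXiv:2011.03572.
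\bibitem{klr} A. Kunin, C. Lienkaemper, Z. Rosen, Oriented matroids and combinatorial neural codes, arXiv:2002.03542.
\bibitem{lsw} C. Lienkaemper, A. Shiu, Z. Woodstock, Obstructions to convexity in neural codes, \emph{Adv. Appl. Math.} 85 (2017), 31--59.
\bibitem{liu} W. Liu, Sharp threshold for non-monotonicity of closed convexity and locally good non-convex neural codes, arXiv:2612.03391.
\bibitem{matousek} J. Matou\v{s}ek, Intersection graphs of segments and $\exists\R$, arXiv:1406.2636.
\bibitem{mnev} N. E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, \emph{Lecture Notes in Math.} 1346 (1988), 527--543.
\bibitem{okeefe} J. O'Keefe, J. Dostrovsky, The hippocampus as a spatial map, \emph{Brain Res.} 34 (1971), 171--175.
\bibitem{wheels} A. Ruys de Perez, L. F. Matusevich, A. Shiu, Wheels: a new criterion for non-convexity of neural codes, \emph{Adv. Appl. Math.} 150 (2023), 102567.
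\bibitem{shor} P. W. Shor, Stretchability of pseudolines is NP-hard, in \emph{Applied Geometry and Discrete Mathematics}, Amer. Math. Soc., 1991, 531--554.
\end{thebibliography}

\appendix

\section{Construction of nondegenerate realizations}\label{app:lift}

We discard neurons that lie in no codeword. For a neuron $i$, let $i^*$ be the intersection of the facets containing $i$, and put $\sigma^\circ=\{i:i^*\subseteq\sigma\}$. If $C$ is locally good and 3-sparse, form $C^+$ from $C$ by adding every singleton that is not a gap, and deleting every edge that contains a gap and lies in only one triangle.

\begin{lem}\label{lem:prune}
Suppose that $D$ is nondegenerate, $\Delta(D)=\Delta(C)$, and $\sigma^\circ\in C$ for all $\sigma\in D$. Then $C$ is nondegenerate. In particular, a locally good 3-sparse code $C$ is nondegenerate if $C^+$ is.
\end{lem}
\begin{proof}
In a realization of $D$, replace $U_i$ by $U_{i^*}$. Closure commutes with nonempty finite intersections of open convex sets. So each codeword $\sigma$ becomes $\sigma^\circ$, for the open sets and for their closures. Facets are unchanged, and Lemma \ref{lem:add}(2) applies.

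Let $\sigma\in C^+$. If $\sigma$ is a facet or an edge in two facets, then $\sigma^\circ=\sigma\in C$. Otherwise $\sigma$ contains no gap, and $\sigma^\circ$ is empty, an edge in $C$, or a singleton $\{i\}=i^*$. Such a singleton is in $C$ because it is not a gap.
\end{proof}

Let $A_1,\dots,A_n$ be compact convex subsets, possibly empty, of a polytope $X$, and put $A^S=\conv\bigcup_{i\in S}A_i$. Interiors are taken relative to $X$. Call the family \emph{robust} for $C$ if, for every $x\in X$, the code $C$ contains every $\sigma$ with
\[
\{i:x\in\operatorname{int}A_i\}\subseteq\sigma\subseteq\{i:x\in A_i\}.
\]
The next lemma supplies the facets that a robust family lacks. As in \cite[Proposition 4.3]{cruz}, each gets a direction of its own. Here the sets also grow in that direction, at two different speeds.

\begin{lem}\label{lem:lift}
Let $\{A_i\}$ be robust for $C$, and let $\mathcal F$ be the set of facets $F$ with $\bigcap_{i\in F}A_i=\emptyset$. Suppose that each $F\in\mathcal F$ has a family $\mathcal S_F$ of subsets such that:
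\begin{itemize}
\item[(L1)] $F\setminus\bigcup\mathcal S\in C$ for every $\mathcal S\subseteq\mathcal S_F$;
\item[(L2)] for each $x\in X$, every subset of $F\setminus\bigcup\{S\in\mathcal S_F:x\notin A^S\}$ is in $C$;
\item[(L3)] every subset of $F\cap G$ is in $C$, for all $G\in\mathcal F$ other than $F$.
\end{itemize}
Then $C$ is nondegenerate.
\end{lem}
\begin{proof}
Assume that $X$ is full-dimensional, of diameter at most $1$. Let $d_S(x)$ be the distance from $x$ to $A^S$, with $d_S=1$ if $A^S=\emptyset$, and write $d_i=d_{\{i\}}$. These functions are convex. By compactness there is $\delta\in(0,1)$ such that each $x\in X$ has a point $x'\in X$ satisfying, for all $i$ and $S$,
\[
x'\in\operatorname{int}A_i\ \Rightarrow\ x\in A_i,\qquad d_S(x)\le\delta\ \Rightarrow\ x'\in A^S .
\]
Put $\lambda=4/\delta$, and choose $\epsilon\in(0,1/2)$ with $\lambda\epsilon|\mathcal F|\le\delta/2$. Let $V_i$ be the set of $(x,t)\in X\times[0,1]^{\mathcal F}$ such that
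\begin{align}
d_i(x)&\le\delta/2+\lambda\textstyle\sum_G t_G,\label{eq:fast}\\
d_S(x)&\le2t_F+\lambda\textstyle\sum_{G\ne F}t_G&&\text{whenever }F\in\mathcal F\text{ and }i\in S\in\mathcal S_F,\label{eq:slow}\\
t_F&\le\epsilon&&\text{whenever }F\in\mathcal F\text{ and }i\notin F.\label{eq:cut}
\end{align}
Let $U_i$ be the set of interior points of $X\times[0,1]^{\mathcal F}$ satisfying these inequalities strictly.

Each facet $F$ has $U_F\neq\emptyset$. For $F\in\mathcal F$, take $t_F=3/4$ and all other $t_G=\epsilon/2$. For $F\notin\mathcal F$, take all $t_G=\epsilon/2$ and $x$ close to $\bigcap_{i\in F}A_i$. In particular $U_i\neq\emptyset$, so $V_i=\cl U_i$. By Lemma \ref{lem:add}(2), it remains to show that the codeword $\sigma$ at $(x,t)$ is in $C$, for either family.

Assume $\sigma\ne\emptyset$. Let $B$ be the set of $F\in\mathcal F$ for which $t_F\le\epsilon$ fails, using the strict inequality for the open family. Then $\sigma\subseteq F$ for all $F\in B$.
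\begin{itemize}
\item If $|B|\ge2$, then $\sigma\in C$ by (L3).
\item If $B=\emptyset$, then $\sigma$ contains each $i$ with $x\in A_i$, and $d_i(x)\le\delta$ for each $i\in\sigma$. Robustness at $x'$ gives $\sigma\in C$.
\item If $B=\{F\}$ and $t_F\le\delta/4$, then the right side of \eqref{eq:slow} for $F$ is at most $\delta$. So $\sigma$ avoids each $S\in\mathcal S_F$ with $x'\notin A^S$, and (L2) applies.
\item If $B=\{F\}$ and $t_F>\delta/4$, then $\lambda t_F>1$. So \eqref{eq:fast} holds, and so does \eqref{eq:slow} for all facets other than $F$. Hence $\sigma$ is $F$ minus the union of those $S\in\mathcal S_F$ for which \eqref{eq:slow} fails, and (L1) applies.\qedhere
\end{itemize}
\end{proof}

\begin{prop}\label{prop:sparse}
Let $C$ be locally good and 3-sparse. Let $\{A_i\}$ be robust for $C^+$, with $\bigcap_{i\in F}A_i\neq\emptyset$ for every facet $F$ containing a gap. Suppose that each triangle $abc\in C$ with $A_a\cap A_b\cap A_c=\emptyset$ satisfies, in every ordering of its vertices:
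\begin{itemize}
\item[(i)] if $ab,bc\notin C$ and $ac\in C$, then $A_b\cap A^{ac}=\emptyset$;
\item[(ii)] if $ab,bc,ac\notin C$, then $A^{ab}\cap A^{bc}\cap A^{ac}=\emptyset$.
\end{itemize}
Then $C$ is nondegenerate.
\end{prop}
\begin{proof}
By Lemma \ref{lem:prune}, it suffices to apply Lemma \ref{lem:lift} to $C^+$. A facet $F\in\mathcal F$ contains no gap. So its vertices, and any edge it shares with another facet, are in $C^+$. This gives (L3). If no edge of $F$ is absent from $C$, take $\mathcal S_F=\emptyset$. Otherwise $F=abc$, and we take
\[
\mathcal S_F=\{a,\,b\},\qquad\{b,\,ac\},\qquad\{ab,\,bc,\,ac\}
\]
according as the absent edges are $ab$ alone, $ab$ and $bc$, or all three. Condition (L1) holds in each case. In the first case $A_a\cap A_b=\emptyset$, since $F$ is the only codeword containing $ab$, and this gives (L2). In the other two cases, (L2) follows from (i) and (ii).
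\end{proof}

\section{Geometric realizations}\label{app:geo}

\subsection{3-sparse codes with one gap}\label{app:tree}

Let $C$ be as in Theorem \ref{thm:one}, with gap $v$ and no pinched facet. Root the tree $T=\Lk(v)$ at a vertex that is not a leaf. Let $X$ be the simplex of probability distributions on the vertices of $T$. For a vertex $w$, let $k(w)$ be its depth, and let $s_w(x)$ be the mass outside the subtree consisting of $w$ and its descendants. Put $A_v=X$ and
\[
A_w=\{x:\ s_w(x)\le2\cdot10^{-k(w)},\ \ s_{w'}(x)\ge10^{-k(w')}\text{ for each non-leaf child }w'\text{ of }w\}.
\]
The remaining $A_i$ are empty. Let $w$ have parent $p$ and depth $k$. Then:
\begin{itemize}
\item On $A_y$, for $y$ a proper descendant of $w$, we have $s_w\le s_y<10^{-k}$.
\item On $A_y$, for $y\ne p$ outside the subtree of $w$, we have $s_w\ge8\cdot10^{-k}$. If $y$ is an ancestor of $p$, this follows from the inequality for the child of $y$ leading to $w$. Otherwise the subtree of $y$ is disjoint from that of $w$ and has mass at least $0.8$.
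\item The distribution with mass $10^{-k}$ at $p$ and the rest at $w$ lies in $A_p\cap A_w$.
\end{itemize}

Suppose that $a$ and $c$, possibly equal, lie in one component of $T-b$ and are not adjacent to $b$. Then
\begin{equation}\label{eq:sep}
A_b\cap A^{ac}=\emptyset .
\end{equation}
Indeed, $s_b$ separates these sets if the component contains the parent of $b$. Otherwise the component is the subtree of a non-leaf child $b'$, and $s_{b'}$ separates them.

In particular, non-adjacent vertices have disjoint sets. Each $x\in X$ is interior to $A_w$, where $w$ is a deepest non-leaf vertex with $s_w(x)<2\cdot10^{-k(w)}$. So every set in the definition of robustness is a facet containing $v$, or is $vw$ with $w$ not a leaf. The family is therefore robust for $C^+$.

We check (i) and (ii) of Proposition \ref{prop:sparse}. The ends of an absent edge of $abc$ are not adjacent in $T$, so their sets are disjoint. This settles both conditions if one of $a,b,c$ is not in $T$. Assume that all three are in $T$. Since $abc$ is not pinched, (i) follows from \eqref{eq:sep}.

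In (ii), none of $a,b,c$ lies between the other two. So they lie in three different components of $T-m$, for some vertex $m$. We may assume that $b$ and $c$ are descendants of $m$. Let $\mu_a,\mu_b,\mu_c$ be the masses of the three components, and put $\eta=10^{-k(m)-1}$. Then
\[
\mu_b\ge0.8\text{ on }A_b,\qquad\mu_c\ge0.8\text{ on }A_c,\qquad\mu_a\le2\eta\text{ on }A^{bc},\qquad\mu_a\ge8\eta\text{ on }A_a .
\]
For the last bound, $\mu_a\ge1-2\eta$ if $a$ is a descendant of $m$, and $\mu_a=s_m\ge10\eta$ otherwise. A point of $A^{ab}\cap A^{bc}$ is thus a convex combination of points of $A_a$ and $A_b$ with weight at most $1/4$ on the first. So it has $\mu_b\ge0.6$. Likewise a point of $A^{ac}\cap A^{bc}$ has $\mu_c\ge0.6$. No point satisfies both, which proves (ii). Hence $C$ is nondegenerate.

\subsection{Types II, III and IV}\label{app:two}

Let $C$ be a locally good 3-sparse code on five neurons whose only gaps are $u$ and $v$. In the triangle $X=\{x\in\R^3_{\ge0}:x_1+x_2+x_3=12\}$, use the following sets.
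\[
\begin{array}{c|ccccc}
\text{Type}&A_u&A_v&A_a&A_b&A_c\\ \hline
\text{II}&x_1\le3&x_2\le3&x_3\ge11&x_3\le10&x_3\le1\\
\text{III}&x_1\le3&x_2\le3&x_3\ge3&x_3\le4&x_3\le2\\
\text{IV}&x_1\le1&x_2\le1&x_3\ge\theta&x_3\le x_2+1&x_3\le x_1+1
\end{array}
\]

In types II and III, every facet containing $u$ or $v$ occurs. We list the sets $\sigma$ that arise in the definition of robustness.

\emph{Type II.} A point with $x_3\ge10$ is interior to $A_u$ and $A_v$, and gives $uv$, $uva$ or $uvb$. Any other point is interior to $A_b$, and gives one of $b,ub,vb,bc,uvb,ubc,vbc$. All of these are in $C^+$. Since $bc\in C$ and $A_a\cap A^{bc}=\emptyset$, Proposition \ref{prop:sparse} applies.

\emph{Type III.} A point with $x_3\ge4$ is interior to $A_a$, and gives one of $a,ua,va,ab,uva,uab,vab$. Any other point is interior to $A_b$, and gives $b$ together with at most one of $u,v$ and at most one of $a,c$. All of these are in $C^+$. Since $ab,bc\in C$, Proposition \ref{prop:sparse} applies.

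\emph{Type IV.} Take $\theta=4$ if $abc\in C$, and $\theta=6$ otherwise. The following holds both for the closed sets and for their interiors in the plane of $X$. A point of $A_u$ lies in $A_a$ or $A_b$. If it also lies in $A_v$, its codeword is $uva$, and if it also lies in $A_c$, its codeword is $ubc$. So the codewords containing $u$ are $ua,ub,uab,uva,ubc$, and symmetrically for $v$.

If $abc\in C$, then every subset of $abc$ is in $C^+$, and $abc$ occurs at $(3.9,3.9,4.2)$. Otherwise $A_a\cap A_b\subseteq A_u$ and $A_a\cap A_c\subseteq A_v$, so the other nonempty codewords are among $a,b,c,bc$. The facets $uva$, $uab$, $ubc$ occur at $(0.5,0.5,11)$, $(0.2,5.6,6.2)$, $(0.5,11,0.5)$, and the remaining two occur symmetrically. By Lemmas \ref{lem:add}(2) and \ref{lem:prune}, $C$ is nondegenerate.

\subsection{Nondegenerate codes on $\Delta(C4)$}\label{app:c4}

By reflection, assume that $C\supseteq M\cup\{123\}$. Put $D=M\cup\{123,13,1,4\}$, and take
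\[
X=A_5=[0,9],\quad A_1=[0,1],\quad A_2=[0,5],\quad A_3=[4,9],\quad A_4=[8,9].
\]
This family is robust for $D$, and it lacks only the facet $F=1234$. Let $\mathcal S_F=\{12,\,4\}$. The sets in (L1) are $1234,123,34,3$. Since $A^{12}\cap A_4=\emptyset$, the sets in (L2) are subsets of $123$ or of $34$. So $D$ is nondegenerate by Lemma \ref{lem:lift}. As $1^*=12$ and $4^*=34$, the map $\sigma\mapsto\sigma^\circ$ sends $D$ into $M\cup\{123\}$. By Lemma \ref{lem:prune}, $C$ is nondegenerate.

\subsection{Closed convex codes in Family 2}\label{app:closed}

Let $C$ be in Family 2 and not blocked. We work in the $(x,y)$-plane with $U_5=\{y\ge2\}$. In Cases 1 and 2 we take $U_2=\{x\le0\}$ and $U_3=\{x\ge0\}$. Each planar realization is completed in two steps. First, Lemma \ref{lem:add}(1) adds subsets of codewords that occur on open sets. Then Lemma \ref{lem:add}(3) adds $13$ if $1$ is present, $24$ if $4$ is present, and $14$ if both are present, as required.

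\emph{Case 1: $C$ contains $124$ or $134$.} By reflection, assume $124\in C$. Take
\[
U_4=\{|x-y|\le1,\ x+y\ge-1\},\qquad
U_1=\begin{cases}\{|x+y|\le1,\ x-y\le1\}&\text{if }134\in C,\\ \{|x+y|\le1,\ x\le0\}&\text{if }134\notin C.\end{cases}
\]
The code is $M\cup\{124,134\}$ or $M\cup\{124\}$, respectively. The added codewords, and also $125$ and $345$, occur on open sets. So we may add any of $1,4,14,24,15,45$, and also $13$ if $134\in C$. If $13\in C$ and $134\notin C$, then $1\in C$ because (a) fails, and the second step adds $13$.

\emph{Case 2: $124,134\notin C$, and either $14\notin C$ or $1,4\in C$.} Let $U_1$ be the line $y=-x$ if $13\in C$ and $1\notin C$, and the wedge $\{-x\le y\le-2x\}$ otherwise. Let $U_4$ be the line $y=x$ if $24\in C$ and $4\notin C$, and the wedge $\{x\le y\le2x\}$ otherwise. The code is $M$, together with $13$ if $U_1$ is a line and $24$ if $U_4$ is a line.

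If $U_1$ is a line, then $15\notin C$ because (a) fails. If it is a wedge, then $125$ occurs on an open set, so $1$ and $15$ may be added. The same holds for $U_4$ by reflection. The second step adds whichever of $13,24,14$ is still needed.

\emph{Case 3: $124,134\notin C$, $14\in C$, and $1,4$ are not both in $C$.} Since (b) fails, we may assume by reflection that $1\in C$ and $4\notin C$. The reflections of (a) and (b) fail too, so $24,45\notin C$. Take
\[
U_1=\{x\le y\le-2x\},\quad U_2=\{x\le0,\ y\ge0\},\quad U_3=\{x\ge0,\ y\ge0\},\quad U_4=\{y=x\}.
\]
The code is $M\cup\{1,14\}$, and $125$ occurs on an open set. The first step adds $15$ and the second adds $13$, if these are in $C$.

\end{document}
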